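# AdWords with Few Keywords

Claude

*Autonomous unpublished manuscript*

## Abstract

*How many keywords does it take to make the AdWords problem hard? We study this question for bids that are small compared to budgets. If every advertiser bids on at most $k\ge2$ keywords, searched in any order and any number of times, the optimal competitive ratio is $1-(1-1/k)^k$. It is attained by a tradeoff function with one factor per keyword, and knowing all bids in advance does not improve it.*

*If there are $K$ keywords in all and the bids are known in advance, our algorithm guarantees $1-1/e+\Omega(1/K)$. We show that no algorithm guarantees more than $1-1/e+\exp(-\Omega(\sqrt{\log K\log\log K}))$, where the classical argument gives $1-1/e+O(1/\log K)$. This exponent is the best possible for a class of round-by-round constructions that we call sieves.*

## 1 Introduction

In the AdWords problem of Mehta, Saberi, Vazirani and Vazirani [13], advertisers hand a search engine their budgets and their bids on a set of keywords. Queries then arrive one at a time, and each must be sold on the spot. When bids are small compared to budgets, the best competitive ratio is $1-1/e$.

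Two features of this definition play no part in its solution. First, queries repeat: each is one of a fixed set of keywords, and an advertiser may care about only a few of them. Second, the whole *table* of bids is in the engine's hands before the day begins. The algorithm of [13] uses neither fact. Its lower bound, if the table must be announced in advance, needs a keyword for every nonempty subset of the advertisers.

These features can matter. With two keywords, equal bids and a known table, the engine loses nothing: it serves each keyword first from the advertisers who bid on that keyword alone. We therefore ask how the competitive ratio depends on the number of keywords. There are three natural versions of the question:

- Each advertiser bids on at most $k$ keywords.
- There are $K$ keywords in all, and the bids on each are revealed when it is first searched.
- There are $K$ keywords in all, and the table is known in advance.

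For small bids we answer the first two exactly. For the third we show that a quasi-polynomial number of keywords does the work of the exponential number in [13]. We do not determine the exact ratio in that case.

### 1.1 Previous work

The ratio $1-1/e$ was established for online matching by Karp, Vazirani and Vazirani [11], and for $b$-matching by Kalyanasundaram and Pruhs [9]. The deterministic algorithm of [13] multiplies each bid by $\psi(x)=1-e^{x-1}$, where $x$ is the fraction of the bidder's budget already spent.

Buchbinder, Jain and Naor [3] gave a primal-dual analysis, whose outline we follow. They also obtained $1-(1-1/d)^d$ when each query has at most $d$ bidders, all bidding the same amount, and this is optimal [1]. That restriction is on the other side of the table from ours. Known tables are standard in stochastic models [6], but there the query distribution is known too.

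The closest work is that of Feng and Niazadeh [7]. They show that the optimal ratio is $1-(1-1/k)^k$ when the queries arrive in $k$ batches, each seen in full before it is allocated. A day with $k$ keywords, each arriving in one contiguous block, is essentially an instance of their model. Their rule depends on the number of batches left and is greedy on the last one. In our problem no keyword is ever known to be the last, since any earlier one may return. Moreover, our bound $k$ is per advertiser, so the day may contain any number of different keywords.

The round structure of our hard instances appears in [7] and in Kapralov's streaming lower bound [10]. The latter also cuts a high-dimensional grid along directions given by sets with small intersections. It does so for a constant number of rounds, in order to bound memory. Feng, Tang, Wang and Wu [8] give a hard instance made of nested intervals, whose size is factorial in the number of rounds. We know of no earlier construction that comes within $\alpha$ of $1-1/e$ with a fixed table of $2^{o(1/\alpha)}$ keywords.

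### 1.2 Our results

Write
$$\rho_k=1-\Big(1-\frac1k\Big)^k=1-\frac1e+\frac1{2ek}+O(k^{-2}).$$
Suppose a bidder has spent fractions $x_1,\dots,x_k$ of its budget on its $k\ge2$ keywords. Our tradeoff function is
$$\psi(x_1,\dots,x_k)=1-\frac{(1-1/k)^k}{(1-x_1)\cdots(1-x_k)},$$
cut off at zero. When $k$ is large and each $x_q$ is small, it approaches the function of [13].

If bids are at most an $\epsilon$ fraction of budgets, this function gives a deterministic algorithm with ratio $\rho_k-4\epsilon$ (Theorem 4). For example, $\rho_2=3/4$ and $\rho_3=19/27$. The guarantee holds bidder by bidder, so different bidders may have different values of $k$. No randomized algorithm beats $\rho_k$, even with the table known. With $K$ keywords in all and the table hidden, the optimal ratio for small bids is $\rho_K$ (Theorem 7).

For a known table with $K$ keywords, we show that no algorithm guarantees more than
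$$1-\frac1e+\exp\big(-c\sqrt{\ln K\,\ln\ln K}\big),$$
even when all nonzero bids are equal (Theorem 10). Thus the number of keywords needed to force the ratio below $1-1/e+\alpha$ lies between $\Omega(1/\alpha)$ and $(1/\alpha)^{O(\log(1/\alpha)/\log\log(1/\alpha))}$. All our hard instances are *sieves*, defined in Section 6. We prove that no sieve gives a better exponent, up to the constant $c$ (Theorem 14).

### 1.3 The Techniques

The usual analysis splits the revenue of a query between the query and its buyer, once and for all. When a keyword repeats, all its copies need only the share given to the latest copy, which is the smallest. The difference can be returned to the earlier buyers. So when a bidder buys a keyword again, its share of all its earlier purchases of that keyword goes up.

We let each bidder buy just enough for its total share to cover what the analysis requires. This is the principle of threat-based one-way trading [4]. Here it forces $(1-\psi)(1-x_q)$ to stay constant while $x_q$ grows, which gives the product form.

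A hard instance drops random bidders in each of $k$ rounds, and every later keyword must avoid all the dropped bidders. It appears that a keyword must then record $k$ random choices, so that the table has to be exponential. We avoid this by placing the bidders on a Boolean cube. Each round uses subcubes whose directions come from a design of the kind used in pseudorandomness [14, 15]. A typical subcube is touched by only $O(\sqrt{\log k})$ of the earlier choices, and its keyword records just those.

## 2 Problem Definition

A *table* consists of $N$ bidders with budgets $B_i$, a set of $K$ keywords, and a bid $c_{iq}\ge0$ of each bidder $i$ on each keyword $q$. A *day* is a finite sequence of keywords, called queries, in any order and with any repetitions. Each query is assigned on arrival to at most one bidder. Bidder $i$ pays the sum of its bids on the queries it receives, capped at $B_i$. We assume $c_{iq}\le\epsilon B_i$ throughout, and "small bids" refers to the limit $\epsilon\to0$.

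The table is *known* if the algorithm may depend on it arbitrarily. It is *hidden* if the algorithm is told only $K$ and the budgets, and learns the bids on a keyword at its first query.

An algorithm has competitive ratio $\rho$ if, on every day, its expected revenue ALG is at least $\rho$ times the best offline revenue OPT. As in [13], we call impossibility results lower bounds. We write $z^+=\max(z,0)$ and $[n]=\{1,\dots,n\}$.

## 3 A Tradeoff Function with One Factor per Keyword

For each bidder $i$ the algorithm is given an integer $k_i\ge2$. It must be an upper bound on the number of distinct keywords of the day on which $i$ has a positive bid. With a hidden table we may take $k_i=K$. Put $\gamma_i=(1-1/k_i)^{k_i}\ge1/4$.

Let $x_{iq}$ be $c_{iq}/B_i$ times the number of queries $q$ assigned to $i$ so far.

**Definition:** Let $\pi_i=\prod_q(1-x_{iq})^+$. The *price* of bidder $i$ is
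$$p_i=\frac{\gamma_i}{\max(\gamma_i,\pi_i)}\in[\gamma_i,1].$$
We write $p_i^q$ for the price that $i$ would have after receiving one more query $q$.

**Algorithm PRODUCT**

Assign each arriving query $q$ to a bidder $i$ maximizing $c_{iq}\,(1-p_i^q)$, breaking ties arbitrarily.

## 4 Analyzing PRODUCT by Repricing Past Queries

We begin with two simple properties of the prices.

**Lemma 1** *The quantities $p_i$ and $p_i^q$ never decrease during the day, and $p_i^q\le p_i+4\epsilon$.*

**Proof:** The product $\pi_i$ is nonincreasing in each $x_{iq}$, and one query lowers it by at most $\epsilon$. The map $\pi\mapsto\gamma_i/\max(\gamma_i,\pi)$ is nonincreasing and has Lipschitz constant $1/\gamma_i\le4$. □

**Lemma 2** *If $\pi_i\ge\gamma_i$ then $\sum_qx_{iq}\le1$.*

**Proof:** All factors of $\pi_i$ are positive, and at most $k_i$ of them differ from 1. By the inequality of arithmetic and geometric means,
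$$(1-1/k_i)^{k_i}\le\pi_i\le\Big(1-\frac1{k_i}\sum_qx_{iq}\Big)^{k_i}.\qquad\square$$

Let $r_i=\min(1,\sum_qx_{iq})$ be the fraction of its budget that $i$ pays. Let $\hat p_{iq}$ be the price of $i$ just after it last received a query $q$, or $\gamma_i$ if it has received none. The next lemma values all of $i$'s purchases of $q$ at this latest price.

**Lemma 3** *At all times,*
$$r_i-\sum_qx_{iq}(1-\hat p_{iq})\ \ge\ p_i-\gamma_i .$$

**Proof:** Both sides start at zero and change only when $i$ receives a query. Suppose a query $q$ raises $x_{iq}$ from $x$ to $x+\Delta$, the price from $p$ to $p'$, and $r_i$ from $r$ to $r'$. The old value of $\hat p_{iq}$ is at most $p$, and the new value is $p'$. So the left side grows by at least
$$g=(r'-r)+x(1-p)-(x+\Delta)(1-p').$$
We show that $g\ge p'-p$ in each of three cases.

If $p'<1$, then $r'-r=\Delta$ by Lemma 2, and $p(1-x)=p'(1-x-\Delta)$ by the definition of the price. Hence $g=(x+\Delta)p'-xp=p'-p$.

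If $p<1=p'$, there is $\Delta_0\in(0,\Delta]$ such that raising $x$ by $\Delta_0$ makes $\pi_i$ exactly $\gamma_i$. The argument of Lemma 2 at this point gives $r'-r\ge\Delta_0$. Also $p(1-x)=1-x-\Delta_0$. Hence $g\ge\Delta_0+x(1-p)=1-p$.

If $p=p'=1$, then $g=r'-r\ge0$. □

**Theorem 4** *Suppose $c_{iq}\le\epsilon B_i$ for all $i,q$, and bidder $i$ bids on at most $k_i$ keywords of the day, where $k_i\ge2$. If $\mathrm{OPT}_i$ is the payment of $i$ in any offline allocation, then PRODUCT earns*
$$\mathrm{ALG}\ \ge\ \sum_i(\rho_{k_i}-4\epsilon)\,\mathrm{OPT}_i .$$

**Proof:** Take all quantities at the end of the day. Let $n_q$ be the number of queries $q$, and let $u_q=\max_ic_{iq}(1-p_i^q)$.

If $i$ ever received $q$, then on the last such occasion this maximum was $c_{iq}(1-\hat p_{iq})$. By Lemma 1 it has not risen since. So $u_q\le c_{iq}(1-\hat p_{iq})$, and summing over all queries gives
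$$\sum_qn_qu_q\le\sum_iB_i\sum_qx_{iq}(1-\hat p_{iq}).$$
By Lemma 3,
$$\mathrm{ALG}=\sum_iB_ir_i\ \ge\ \sum_qn_qu_q+\sum_iB_i(p_i-\gamma_i).$$

Now consider the offline allocation. By Lemma 1, a query $q$ that it gives to $i$ has $u_q\ge c_{iq}(1-p_i-4\epsilon)^+$. The bids of $i$ on these queries total at least $\mathrm{OPT}_i$. Also $B_i\ge\mathrm{OPT}_i$ and $p_i\ge\gamma_i$. Therefore
$$\mathrm{ALG}\ge\sum_i\mathrm{OPT}_i\big[(1-p_i-4\epsilon)+(p_i-\gamma_i)\big]=\sum_i(\rho_{k_i}-4\epsilon)\mathrm{OPT}_i.\qquad\square$$

## 5 Towards richer models

The proof does not need a query to draw on only one budget. Suppose each keyword has its own finite set of *options*, and option $o$ charges $c_{io}\in[0,\epsilon B_i]$ to each budget $i$. Keep one variable $x_{io}$ per option, and choose an option maximizing $\sum_ic_{io}(1-p_i^o)$.

**Theorem 5** *If budget $i$ is charged by at most $k_i$ options in all, where $k_i\ge2$, this algorithm satisfies the bound of Theorem 4.*

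**Proof:** Lemmas 1–3 hold with options in place of keywords. Let $u_q$ be the final maximum of $\sum_ic_{io}(1-p_i^o)$ over the options of $q$. Every option of $q$ used by the algorithm has $u_q\le\sum_ic_{io}(1-\hat p_{io})$. Every option of $q$ has $u_q\ge\sum_ic_{io}(1-p_i-4\epsilon)^+$. Sum these as before. □

This covers the following two situations.

**1: Several ads per query.** An option is a page of ads, and $k_i$ counts the pages on which bidder $i$ can appear.

**2: Display ads with free disposal [5].** An advertiser pays for its $m\ge1/\epsilon$ most valuable queries. Let its distinct positive values be $v_1>\dots>v_j$, and put $v_{j+1}=0$. Its payment is
$$\sum_a(v_a-v_{a+1})\min\big(m,\ \text{number of its queries of value at least }v_a\big).$$
Each term is a budget. If every advertiser values at most $k$ keywords, each budget is charged by at most $k$ options, and we get ratio $\rho_k-4\epsilon$.

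## 6 Lower Bounds from Sieves

From now on $k\ge2$ and $\delta=1/k$. All budgets are 1 and all bids are $0$ or $\epsilon$, where $1/\epsilon$ is any multiple of $k$. We identify a keyword with the nonempty set of bidders who bid on it. A *unit* is $1/\epsilon$ queries.

**Definition:** A *$k$-round sieve* on a table is a random day, generated independently of the algorithm as follows. Let $A_1$ be the set of all bidders.

- In round $t<k$, the adversary picks a family $\mathcal S_t$ of disjoint keywords contained in $A_t$, and issues $\delta|S|$ units of each $S\in\mathcal S_t$. Let $\mathcal F_t$ denote its choices up to this point.
- It then drops a set $D_t\subseteq A_t$ and puts $A_{t+1}=A_t\setminus D_t$. Given $\mathcal F_t$, each member of $A_t$ must be dropped with probability exactly $\delta$. The drops may be correlated in any way.
- In round $k$, it picks a partition $\mathcal S_k$ of $A_k$ into keywords, and issues $|S|$ units of each $S\in\mathcal S_k$.

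The *defect* of the sieve is $\eta=\frac1N\sum_{t<k}d_t$, where
$$d_t=\mathbf E\Big[\delta|A_t|-\sum_{S\in\mathcal S_t}\min\big(\delta|S|,\,|S\cap D_t|\big)\Big]\ge0 .$$

We write $a_t=\mathbf E|A_t|=(1-\delta)^{t-1}N$. Note that $a_t\ge N/e$ for all $t\le k$.

**Lemma 6** *If a table admits a $k$-round sieve of defect $\eta$, then no randomized algorithm has ratio above $\rho_k/(1-\eta)$ on it, even if the table is known.*

**Proof:** Offline, give the queries of round $t<k$ to $D_t$ as far as possible, and those of round $k$ to $A_k$. Then
$$\mathbf E[\mathrm{OPT}]\ge a_k+\sum_{t<k}(\delta a_t-d_t)=(1-\eta)N.$$

Online, the bidders of $A_k$ pay at most $|A_k|$. In round $t<k$ the algorithm assigns bids totalling at most $\delta|A_t|$, all to members of $A_t$. Given $\mathcal F_t$ and the algorithm's coins, each recipient ends outside $A_k$ with probability $1-(1-\delta)^{k-t}$. Hence
$$\mathbf E[\mathrm{ALG}]\le a_k+\sum_{t<k}\delta(a_t-a_k)=N-(k-1)\delta a_k=\rho_kN.\qquad\square$$

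**Theorem 7** *Let $k\ge2$. For arbitrarily small bids, no randomized algorithm guarantees a ratio above $\rho_k$ in either of the following settings:*

*(a) the table is known and each bidder bids on $k$ keywords;*

*(b) the table is hidden and has $k$ keywords in all.*

**Proof:** The bidders are the strings in $[k]^{k-1}$. In round $t<k$, draw a uniform symbol and drop the members of $A_t$ that have it in position $t$.

For (a), take one keyword for each string of length $0,\dots,k-1$, consisting of the bidders with that prefix. Each bidder lies in $k$ keywords. The set $A_t$ is a disjoint union of keywords with prefixes of length $t-1$, and these form $\mathcal S_t$.

For (b), take $\mathcal S_t=\{A_t\}$, essentially as in [7]. This is a sieve on the table of all nonempty sets, and each day uses only $k$ of its keywords.

In both cases $\mathcal S_t$ covers $A_t$, and for $t<k$ each of its members loses exactly a $\delta$ fraction. So $\eta=0$, and Lemma 6 applies. □

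Theorems 4 and 7 settle the first two versions of our question.

## 7 A Hard Table with Few Keywords

The table in Theorem 7(a) has more than $k^{k-1}$ keywords. We now build a sieve of small defect on a much smaller table. Let $h$ be a large multiple of 3, and put
$$k=2^{h/3},\qquad w=\lceil 2h/\ln h\rceil,\qquad R=\lceil 4h/\ln h\rceil .$$
The following lemma is the weak design of Raz, Reingold and Vadhan [15]. We include its short proof.

**Lemma 8** *There are sets $I_1,\dots,I_{k-1}\subseteq[h]\times[w]$, each of size $h$, such that $\sum_{s<t}2^{|I_s\cap I_t|}\le k\sqrt h$ for every $t$.*

**Proof:** Each set will have one element in each row $\{a\}\times[w]$. Given the earlier sets, choose the elements of $I_t$ uniformly and independently. Then $\mathbf E\,2^{|I_s\cap I_t|}=(1+1/w)^h\le\sqrt h$ for each $s<t$. So some choice satisfies the bound. □

**The table.** The bidders are the $N=2^{hw}$ points of $\{0,1\}^{[h]\times[w]}$. A *$t$-cube* is a set of $2^h$ bidders obtained by fixing all coordinates outside $I_t$. A *$t$-pattern* is a set of bidders obtained by fixing all coordinates inside $I_t$.

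The keywords are the singletons, together with every nonempty set obtained from a cube by removing fewer than $R$ patterns. There are at most $kN$ cubes and $k2^h$ patterns. So the number of keywords is at most
$$N+kN(k2^h+1)^R=\exp\big(O(h^2/\ln h)\big).\tag{1}$$

**The sieve.** At the end of round $t<k$, mark each $t$-pattern independently with probability $\delta$, and drop the members of $A_t$ that lie in marked $t$-patterns. Each bidder lies in exactly one $t$-pattern, so it is dropped with probability $\delta$.

Call a $t$-cube *light* if it meets fewer than $R$ patterns marked in earlier rounds. Let $\mathcal S_t$ consist of the nonempty sets $C\cap A_t$, over all light $t$-cubes $C$. These sets are disjoint and belong to the table. In round $k$, use singletons.

**Lemma 9** *This sieve has defect at most $1/k$.*

**Proof:** A $t$-cube $C$ meets exactly $2^{|I_s\cap I_t|}$ of the $s$-patterns. By Lemma 8, the number of earlier marked patterns that meet $C$ is a sum of independent indicators with mean at most $\sqrt h$. Since $\ln h\le(4/e)h^{1/4}$, we have $R\ge eh^{3/4}$. Hence
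$$\Pr[C\text{ is not light}]\le\frac{(\sqrt h)^R}{R!}\le\Big(\frac{e\sqrt h}R\Big)^R\le h^{-R/4}\le e^{-h}\le\frac1{2k}.$$
A cube that is not light contributes at most $\delta2^h$ to the expression defining $d_t$.

Now let $C$ be light and $S=C\cap A_t$. The members of $C$ lie in distinct $t$-patterns. So, given $\mathcal F_t$, the size $Z=|S\cap D_t|$ is binomial with mean $m=\delta|S|$. The contribution of $C$ is
$$\mathbf E(m-Z)^+=\tfrac12\mathbf E|Z-m|\le\tfrac12\sqrt{\delta2^h}.$$

Summing over the $N/2^h$ cubes of each round, and using $2^h=k^3$, we get
$$\eta\le\frac1{2k}+\frac12\sqrt{k/2^h}=\frac1k.\qquad\square$$

**Theorem 10** *There is $c>0$ such that the following holds for all large $K$. Some table with at most $K$ keywords, equal budgets, and equal and arbitrarily small nonzero bids admits no randomized algorithm with ratio above*
$$1-\frac1e+\exp\big(-c\sqrt{\ln K\,\ln\ln K}\big),$$
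*even if the table is known.*

**Proof:** Let $h$ be the largest multiple of 3 not exceeding $c_1\sqrt{\ln K\ln\ln K}$. For large $K$ we have $\ln h\ge\frac12\ln\ln K$, so $h^2/\ln h\le2c_1^2\ln K$. For a small enough constant $c_1$, the count (1) is at most $K$. By Lemmas 6 and 9, the ratio is at most
$$\frac{\rho_k}{1-1/k}=1-\frac1e+O(2^{-h/3}).\qquad\square$$

### 7.1 The Exponent is Optimal for Sieves

We now show that every sieve of small defect, on any table, needs about as many keywords as (1). We give each bidder one label per round. On a keyword issued in round $t$, the label of round $t$ has large entropy, while the labels of most earlier rounds have small entropy. This forces the joint entropy of several labels to be large, and the keywords of the last round must account for it.

Fix a $k$-round sieve on a table with $K$ keywords. For $t<k$ put $f_t(S)=\Pr[S\cap D_t\ne\emptyset\mid\mathcal F_t]$. Let $\Lambda$ be the maximum of $\sum_{s<t}f_s(S)$ over all $t\le k$ and all keywords $S\subseteq A_t$.

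**Lemma 11** $\quad\mathbf E\Lambda\le1+\ln K$.

**Proof:** Fix a keyword $S$. Since $(1-f)e^f\le1$, the process
$$\mathbf 1[S\subseteq A_t]\exp\Big(\sum_{s<t}f_s(S)\Big)$$
is a nonnegative supermartingale starting at 1. It reaches $e^\lambda$ with probability at most $e^{-\lambda}$. Hence $\Pr[\Lambda\ge\lambda]\le\min(1,Ke^{-\lambda})$. Integrate over $\lambda\ge0$. □

The labels come from the sampling scheme of [2, 12].

**Definition:** For each $t<k$, use fresh randomness to draw independent copies $D_t^1,D_t^2,\dots$ from the conditional law of $D_t$ given $\mathcal F_t$. The *label* $X_t(i)$ of a bidder $i\in A_t$ is the least $j$ with $i\in D_t^j$. For nonempty $S\subseteq A_t$, let $H_t(S)$ be the entropy, in nats, of $X_t(i)$ for $i$ uniform in $S$. We write $\mathbf E'$ for expectation over the copies, with the run of the sieve fixed.

**Lemma 12** *Let $t<k$ and $\emptyset\ne S\subseteq A_t$. Put $m=\delta|S|$ and $Z=|S\cap D_t^1|$. Then*

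*(a)* $\ \mathbf E'H_t(S)\le\ln\big(ekf_t(S)\big)$;

*(b)* $\ |S|\,\mathbf E'H_t(S)\ge\big(|S|-2k\,\mathbf E'(m-Z)^+\big)\ln(k/2)$.

**Proof:** (a) For $i\in S$, let $Y(i)$ be the number of indices $j\le X_t(i)$ for which $D_t^j$ meets $S$. With the copies fixed, $Y(i)$ determines $X_t(i)$. The label $X_t(i)$ is a stopping time of mean $k$, so Wald's identity gives $\mathbf E'Y(i)=kf_t(S)$. A positive integer variable of mean $y$ has entropy at most $\ln(ey)$. Jensen's inequality completes the proof.

(b) Call $i\in S$ *crowded* if the first copy containing $i$ contains more than $2m$ members of $S$. That copy is distributed as $D_t^1$ conditioned on containing $i$. So the expected number of crowded bidders is
$$k\,\mathbf E'\big[Z\,\mathbf 1[Z>2m]\big]\le2k\,\mathbf E'(Z-m)^+=2k\,\mathbf E'(m-Z)^+,$$
where the equality uses $\mathbf E'Z=m$. Now
$$|S|H_t(S)=\sum_{i\in S}\ln\frac{|S|}{|\{j\in S:X_t(j)=X_t(i)\}|}.$$
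Every term is nonnegative, and the term of an uncrowded bidder is at least $\ln(k/2)$. □

For $s\le t$ with $s<k$, define
$$G(s,t)=\frac1{a_t}\,\mathbf E\sum_{S\in\mathcal S_t}|S|\,H_s(S).$$

**Lemma 13** *For any rounds $t_1<\dots<t_L<t_{L+1}=k$,*
$$1+\ln K\ \ge\ \sum_{b=1}^LG(t_b,t_b)-\sum_{1\le a<b\le L+1}G(t_a,t_b).$$

**Proof:** Put $t_0=1$. For $0\le b\le L$, $t\ge t_b$ and $i\in A_t$, let $n_{b,t}(i)$ be the number of members of $A_t$ whose labels agree with those of $i$ in rounds $t_1,\dots,t_b$. Define
$$\Phi(b,t)=\frac1{a_t}\,\mathbf E\sum_{i\in A_t}\ln\frac N{n_{b,t}(i)}\ \ge0 .$$

First, $\Phi(b,t)$ is nondecreasing in $t$. Indeed, for $t'>t$ we have $n_{b,t'}\le n_{b,t}$ on $A_{t'}$. Moreover, given $\mathcal F_t$ and the labels of rounds $t_1,\dots,t_b$, each member of $A_t$ survives to round $t'$ with probability $a_{t'}/a_t$.

Second, let $b\ge1$ and $t=t_b$. The sum $\sum_{i\in A_t}\ln\big(n_{b-1,t}(i)/n_{b,t}(i)\big)$ is $|A_t|$ times the conditional entropy of $X_{t_b}(i)$ given $X_{t_1}(i),\dots,X_{t_{b-1}}(i)$, for $i$ uniform in $A_t$. Conditioning also on which member of $\mathcal S_t$ contains $i$, if any, can only lower this entropy. Within $S\in\mathcal S_t$ the conditional entropy is at least $H_{t_b}(S)-\sum_{a<b}H_{t_a}(S)$. On the uncovered bidders it is nonnegative. Hence
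$$\Phi(b,t_b)-\Phi(b-1,t_b)\ge G(t_b,t_b)-\sum_{a<b}G(t_a,t_b).$$

Third, we have
$$\sum_{i\in A_k}\ln\frac N{n_{L,k}(i)}=|A_k|\ln\frac N{|A_k|}+|A_k|\,J,$$
where $J$ is the joint entropy of the $L$ labels of a uniform member of $A_k$. The first term is at most $N/e\le a_k$. The member of $\mathcal S_k$ containing that bidder has entropy at most $\ln K$. Given that it is $S$, the labels have joint entropy at most $\sum_aH_{t_a}(S)$. Hence
$$\Phi(L,k)\le1+\ln K+\sum_{a=1}^LG(t_a,k).$$

Chaining the three estimates, starting from $\Phi(0,t_1)\ge0$, proves the lemma. □

**Theorem 14** *For large $k$, every $k$-round sieve of defect $\eta\le1/25$ has $\ln K=\Omega(\ln^2k/\ln\ln k)$. Consequently, there is a constant $C$ such that, for large $K$, the bound that Lemma 6 derives from any sieve on $K$ keywords is at least*
$$1-\frac1e+\exp\big(-C\sqrt{\ln K\,\ln\ln K}\big).$$

**Proof:** For the first statement we may assume $\ln K\le\ln^2k$. Put
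$$L=\Big\lfloor\frac{\ln(k/2)}{8\ln\ln k}\Big\rfloor-1,\qquad n=\Big\lfloor\frac{k-1}L\Big\rfloor ,$$
so that $k/n\le2L$ for large $k$. For $b=1,\dots,L$, choose $t_b$ independently and uniformly from the block $\{(b-1)n+1,\dots,bn\}$. We average Lemma 13 over this choice.

Consider the diagonal terms. The definition of $d_t$ can be written as
$$d_t=\mathbf E\Big[\delta\Big(|A_t|-\sum_{S\in\mathcal S_t}|S|\Big)+\sum_{S\in\mathcal S_t}\big(\delta|S|-|S\cap D_t|\big)^+\Big].$$
So Lemma 12(b) gives $G(t,t)\ge(1-2kd_t/a_t)\ln(k/2)$. Since $a_t\ge N/e$, the average of $\sum_bG(t_b,t_b)$ is at least
$$\big(L-2e\eta\,k/n\big)\ln(k/2)\ \ge\ L(1-4e\eta)\ln(k/2)\ \ge\ \tfrac L2\ln(k/2).$$

Next let $a<b$, and fix $t=t_b$. For $S\in\mathcal S_t$, Lemma 12(a) and concavity show that the average of $\mathbf E'H_s(S)$ over $s$ in block $a$ is at most
$$\ln(ek\Lambda/n)\le\ln(1+2eL\Lambda).$$
The weight $|A_t|/a_t$ has mean 1 and is at most $e$. By Jensen's inequality and Lemma 11, the average of $G(t_a,t_b)$ is therefore at most
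$$\mathbf E\Big[\frac{|A_t|}{a_t}\ln(1+2eL\Lambda)\Big]\le\ln\big(1+2e^2L(1+\ln K)\big)\le4\ln\ln k$$
for large $k$.

There are $L(L+1)/2$ such pairs, so
$$1+\ln K\ \ge\ \tfrac L2\big(\ln(k/2)-4(L+1)\ln\ln k\big)\ \ge\ \tfrac L4\ln(k/2).$$
This proves the first statement.

For the second, a sieve with $\eta>1/25$ gives a bound of at least $\frac{25}{24}(1-1/e)$. Any other sieve has $\ln k=O(\sqrt{\ln K\ln\ln K})$ by the first statement, and gives a bound of at least $\rho_k=1-1/e+\Omega(1/k)$. □

## 8 Discussion

PRODUCT needs only one more kind of information than the algorithm of [13]: a bound on each advertiser's number of keywords, together with its spending broken down by keyword. For small bids, under a bound of $k$ keywords per advertiser, no further use of the table improves the worst case.

For a known table with $K$ keywords our answer is incomplete. The best advantage over $1-1/e$ lies between $\Omega(1/K)$ and $\exp(-\Omega(\sqrt{\log K\log\log K}))$. Theorem 14 limits a method of proof and does not supply an algorithm. In a sieve a dropped bidder never returns, whereas a general adversary can set bidders aside and later resume with some of them. Lemma 11 does not apply to such an adversary. Either this freedom yields a smaller hard table, or some algorithm that reads the table gains far more than $1/K$. It would be interesting to know which.
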